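\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bi}{\mathbf i}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\Sp}{\operatorname{Sparsify}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Tensor Sketching at the Matrix Rate via Sparse Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many entries of a tensor must be read to approximate it in spectral norm. For a $k$th order $d\times\cdots\times d$ tensor of stable rank $r_s$, sparsification reaches relative error $\eps$ with about $r_sd/\eps^2+r_s^{1/2}d^{k/2}/\eps$ entries. We remove the factor $d^{k/2}$ for every tensor, without rank, incoherence or conditioning assumptions. Given length-squared sampling access, our algorithm reads $O(k^4r_sd/\eps^2)+\tilde O(k^7r_s^2/\eps^4)$ entries and assembles them in polynomial time into a tensor train with sparse cores. For fixed $k$ this is the matrix rate, and is optimal up to a constant, whenever $r_s/\eps^2\le d/\log^6d$. At higher accuracy, the better of our algorithm and sparsification is optimal up to logarithmic factors when $k\le3$. When $k\ge4$, we prove that no estimator of polylogarithmic degree improves on it by more than logarithmic factors, even if the entries are chosen adaptively.
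\end{abstract}

\section{Introduction}

The multiway arrays of imaging, genomics, network analysis and many-body physics are often too large to store or to read in full. One then works with a sketch built from a small part of the entries. The tensor spectral norm $\|\cdot\|$ is a natural measure of its quality, since it controls all contractions with unit vectors at once.

For matrices the cost of such a sketch is well understood. Write $\sr(A)=\|A\|_{\rm F}^2/\|A\|^2$ for the stable rank, and let $\tilde O$ hide logarithmic factors. A $d\times d$ matrix can be approximated to relative error $\eps$ from $\tilde O(d\,\sr(A)/\eps^2)$ entries \citep[see, e.g.,][]{AM07,DZ11}. For a cubic tensor of order $k$, \citet{NDT15} obtained the bound $\tilde O(d^{k/2}\sr(A)/\eps^2)$. \citet{XY17} asked whether the exponential dependence on $k$ can be improved, and lowered the count to
\begin{equation}\label{eq:xy}
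\tilde O\left(\frac{d\,\sr(A)}{\eps^2}+\frac{d^{k/2}\sr(A)^{1/2}}{\eps}\right).
\end{equation}
The first term is the matrix rate, but it dominates only when at least $d^{k-1}$ entries are kept. Later work has sharpened the logarithms \citep{ZZ26}. The factor $d^{k/2}$ has remained, and it must remain as long as the approximation is itself a sparse tensor. Indeed, a tensor within relative error $1/2$ of the all-ones tensor has entries at most $2d^{k/2}$ that sum to at least $d^k/2$.

This obstruction concerns the form of the output, and we show that it disappears once the sampled entries may be multiplied together. For every tensor $A$, our algorithm reads
\begin{equation}\label{eq:ours}
O\left(\frac{k^4d\,\sr(A)}{\eps^2}\right)+\tilde O\left(\frac{k^7\sr(A)^2}{\eps^4}\right)
\end{equation}
entries and returns a tensor $\hat A$, in factored form, with $\|\hat A-A\|\le\eps\|A\|$. Given sampling access to $A$, the running time is polynomial in $k$, $d$ and $\sr(A)/\eps^2$. For fixed $k$ and $\sr(A)/\eps^2\le d/\log^6d$, the count \eqref{eq:ours} is $O(d\,\sr(A)/\eps^2)$, which no algorithm can improve. Apart from the logarithm, this is the whole range in which sampling is useful for a matrix. In that range, tensors of any fixed order need no more entries than matrices, up to a constant.

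We also address the remaining range. Put $\delta=\eps/\sr(A)^{1/2}$ and fix $k$. The better of \eqref{eq:xy} and \eqref{eq:ours} is, up to logarithms,
\begin{equation}\label{eq:star}
N_\star(\delta)=\frac d{\delta^2}+\min\left\{\frac1{\delta^4},\ \frac{d^{k/2}}{\delta}\right\}.
\end{equation}
For $k\le3$ this has the order of the information-theoretic limit $d/\delta^2$ at every accuracy. For $k\ge4$ it can be larger. We prove that, on a family of spiked sign tensors, $N_\star(\delta)$ is the sample complexity of estimators of polylogarithmic degree, however the entries are chosen. This is the customary kind of evidence for a computational barrier. It is not a lower bound for all polynomial-time algorithms.

Sample sizes nearly linear in $d$ have been obtained before in two other settings. Structured or adaptive designs recover tensors of low rank under incoherence or nondegeneracy conditions \citep{KS13,Zh19,HIKW24,LMSZ26}. Without structural assumptions, \citet{ZZ26} attain the minimax spectral norm rate for Bernoulli tensors through a linear program of exponential size. With independently sampled entries, $d^{k/2}$ is believed to be a barrier for efficient completion \citep{BM16}. The positions that we sample are strongly dependent.

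Our construction combines length-squared sampling of rows and columns \citep{FKV04,DKM06}, the tensor-train cross formula of \citet{OT10}, and the sampler of \citet{XY17}, which we apply only at order three. The error bounds of \citet{Q22} for the cross formula concern the Frobenius norm and depend on the conditioning of the selected submatrices. Compact approximations in spectral norm are known to exist. \citet{FKKV05} compute one in time exponential in a power of $1/\delta$, and \citet{CC26} compress a fully specified tensor by a sweep that shrinks singular values. Our contribution is to obtain such an approximation efficiently from the optimal number of entries.

Section~\ref{sec:alg} describes the algorithm and its guarantee, and Section~\ref{sec:lim} treats optimality. The proofs are collected in Section~\ref{sec:proof}, with three technical lemmas deferred to the Appendix.

\section{Sparse Tensor Trains}\label{sec:alg}

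Let $A\in\RR^{d_1\times\cdots\times d_k}$, with $k\ge2$ and $d=\max_jd_j\ge2$. Its spectral norm is
$$
\|A\|=\sup_{\|u_1\|,\ldots,\|u_k\|\le1}\langle A,u_1\otimes\cdots\otimes u_k\rangle,
$$
where vectors carry the Euclidean norm. We call $(\pi,F)$ an \emph{envelope} for $A$ if $F>0$, $\pi$ is a probability distribution on the indices, and
$$
A(\bi)^2\le F^2\pi(\bi)\qquad\text{for all }\bi=(i_1,\ldots,i_k).
$$
We seek $\hat A$ with $\|\hat A-A\|\le\delta F$. The positions read will depend on $A$ only through $\pi$.

Two envelopes are of particular interest. The length-squared envelope has $\pi=A^2/\|A\|_{\rm F}^2$ and $F=\|A\|_{\rm F}$. With it, $\delta=\eps/\sr(A)^{1/2}$ gives relative error $\eps$. If the entries are bounded by one, we may instead take $\pi$ uniform and $F=(d_1\cdots d_k)^{1/2}$. The positions can then be drawn before anything about $A$ is known.

We use a form of the sampler of \citet{XY17} as a subroutine. Let $G$ be a tensor with $V$ entries, and let $\rho\ge G^2$ entrywise. Then $\Sp(G,\rho,n)$ reads each entry independently with probability
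$$
P(\bi)=\min\{1,\ n\rho(\bi)+n/V\},
$$
divides it by $P(\bi)$, and sets the unread entries to zero.

The algorithm sweeps through the modes. After step $j$ it holds a list of \emph{prefixes} $\alpha^j_1,\ldots,\alpha^j_{m_j}\in[d_1]\times\cdots\times[d_j]$. It starts with $m_0=1$ and the empty prefix, and $m_j=m$ afterwards. For a \emph{suffix} $y\in[d_{j+1}]\times\cdots\times[d_k]$, define
\begin{equation}\label{eq:B}
B_j(s,y)=\frac{A(\alpha^j_s,y)}{F\sqrt{m_j\,\pi(\alpha^j_s)}},\qquad
\pi_j(s,y)=\frac{\pi(y\mid\alpha^j_s)}{m_j},
\end{equation}
where $\pi(\alpha)$ and $\pi(y\mid\alpha)$ are marginal and conditional probabilities. Thus $\pi_j$ is a probability distribution, and $B_j^2\le\pi_j$ entrywise. Let $M_j$ be $B_{j-1}$ with mode $j$ moved into the row index:
$$
M_j\big((s,i),y\big)=B_{j-1}\big(s,(i,y)\big),\qquad s\in[m_{j-1}],\ i\in[d_j].
$$
The matrices $B_j$ and $M_j$ are never formed. For a third order tensor $G$, we write $G[i]$ for the matrix $G(\cdot,i,\cdot)$.

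\begin{algorithm}[ht]
\caption{Sparse Tensor Train}\label{alg}
\begin{algorithmic}[1]
\State Input: access to $A$, an envelope $(\pi,F)$, parameters $m,n,\tau$.
\For{$j=1,\ldots,k-1$}
\State Draw $m$ independent pairs $(s,i)$ from the corresponding marginal of $\pi_{j-1}(s,i,y)$. The new prefixes are the resulting $(\alpha^{j-1}_s,i)$.
\State Let $q$ be the average of the $y$-marginals of $\pi_{j-1}(s,i,y)$ and $\pi_j(s,y)$. Draw $y_1,\ldots,y_m$ independently from $q$.
\State Read the $m\times m$ matrix $W_j$ and compute $U_j$, where
$$
W_j(s,t)=\frac{B_j(s,y_t)}{\sqrt{m\,q(y_t)}},\qquad U_j=W_j^\top(W_jW_j^\top+\tau^2I)^{-1}.
$$
\State Set $\hat G_j=\Sp(G_j,\rho_j,n)$, where
$$
G_j(s,i,t)=\frac{M_j((s,i),y_t)}{\sqrt{m\,q(y_t)}},\qquad
\rho_j(s,i,t)=\frac{\pi_{j-1}(s,i,y_t)}{m\,q(y_t)}.
$$
\EndFor
\State Set $\hat G_k=\Sp(G_k,\rho_k,n)$, where $G_k(s,i,1)=B_{k-1}(s,i)$ and $\rho_k(s,i,1)=\pi_{k-1}(s,i)$.
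\State Output: the factors of $\hat A(\bi)=F\,\hat G_1[i_1]\,U_1\,\hat G_2[i_2]\,U_2\cdots U_{k-1}\,\hat G_k[i_k]$.
\end{algorithmic}
\end{algorithm}

To see where the count comes from, ignore logarithms and powers of $k$, so that $m\approx\delta^{-2}$. Reading a core $G_j$ in full would cost $dm^2\approx d/\delta^4$ entries. Sparsifying it costs $(d+m)/\delta^2+\sqrt{dm^2}/\delta$. The last term is the geometric mean of $d/\delta^2$ and $\delta^{-4}$, so it can be absorbed. This step relies on the second term of \eqref{eq:xy} being linear in $1/\eps$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,C\ge1$ for which the following holds. Let $(\pi,F)$ be an envelope for $A$, let $\delta,\beta\in(0,1/2]$, and put $\Lambda=\log(kd/(\delta\beta))$. Run Algorithm~\ref{alg} with
$$
\tau=\frac{\delta}{2\sqrt k},\qquad m=\left\lceil\frac{C_1k^3\Lambda}{\delta^2}\right\rceil,\qquad
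n=C_2\left(\frac{k^3d}{\delta^2}+\Lambda^4m^2\right).
$$
With probability at least $1-\beta$, we have $\|\hat A-A\|\le\delta F$, and the number of entries read is at most
$$
N=C\left(\frac{k^4d}{\delta^2}+\frac{k^7\Lambda^6}{\delta^4}\right).
$$
\end{theorem}

The length-squared envelope gives \eqref{eq:ours}. The factors have $O(N)$ nonzero entries, and $\langle\hat A,u_1\otimes\cdots\otimes u_k\rangle$ can be evaluated in $O(N)$ operations.

The cost of using $\pi$ is comparable. Count one call for each evaluation of a marginal probability of $\pi$, and one for each draw from a conditional distribution. Section~\ref{sec:p1} shows that, at the price of doubling $\beta$, the algorithm can be run with $O(N\Lambda)$ calls and $\tilde O(N+km^3)$ arithmetic operations. For uniform $\pi$ the calls are trivial. For the length-squared envelope they use the norms of fibers and of subtensors with a fixed prefix. These play the role of the row and column norms in matrix sampling, and can be tabulated in advance from the nonzero entries of a stored tensor.

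The main tool behind Theorem~\ref{thm:main} is a deterministic inequality. It bounds the error made in one step together with the size of the vector passed to the next step.

\begin{theorem}\label{thm:step}
Let $M$ and $B$ have the same number of columns, and let $H=\binom MB$, $G=MS$ and $W=BS$ for some matrix $S$. Suppose that, for some $\tau>0$ and $0<\eta\le1/8$,
\begin{gather}
B^\top B+\tau^2I\succeq(1-\eta)(M^\top M+\tau^2I),\label{eq:row}\\
(1-\eta)(HH^\top+\tau^2I)\preceq HSS^\top H^\top+\tau^2I\preceq(1+\eta)(HH^\top+\tau^2I).\label{eq:col}
\end{gather}
Then, for all vectors $z,e$ with $\|e\|\le\eta\tau\|z\|$, the vector $w=(WW^\top+\tau^2I)^{-1}W(G^\top z+e)$ satisfies
$$
\|M^\top z-B^\top w\|^2+\tau^2\|w\|^2\le(1+4\eta)^2\tau^2\|z\|^2.
$$
\end{theorem}

We will take $e=(\hat G_j-G_j)^\top z$, viewing the cores as matrices with rows $(s,i)$. These matrices need not be close in operator norm. However, the only vectors $z$ that arise are tensor products, so closeness in the third order spectral norm suffices.

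\section{Limits of Tensor Sketching}\label{sec:lim}

In this section $k$ is fixed and $d_1=\cdots=d_k=d$. An \emph{estimator} $f$ is a randomized algorithm that reads entries of $A$, possibly adaptively, and returns an arbitrary tensor.

The lower bounds use the following distributions $\PP_\lambda$, for $|\lambda|\le1$. Draw $x_1,\ldots,x_k$ independently and uniformly from $\{\pm1\}^d$, and put $x=x_1\otimes\cdots\otimes x_k$. Given $x$, the entries of $A$ are independent signs with means $\lambda x(\bi)$. Here $\|A\|_{\rm F}=d^{k/2}$ and the length-squared envelope is uniform, so calls to $\pi$ reveal nothing.

We first record the limit when computation is free. The proof uses Assouad's method and the median-of-means construction of \citet{LM19}. See \citet{ZZ26} for the analogous rate for Bernoulli tensors.

\begin{theorem}\label{thm:info}
\emph{(i)} Let $d^{-(k-1)/2}\le\delta\le1/16$, and let $f$ read at most $N$ entries. If $\PP_{8\delta}(\|f-A\|\le\delta d^{k/2})\ge2/3$ or $\EE_{8\delta}\|f-A\|^2\le\delta^2d^k$, then $N\ge d/(2400\,\delta^2)$.

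\emph{(ii)} There is $c_k>0$ with the following property. Let $r\ge2$, $0<\eps\le c_k$ and $r/\eps^2\le d^{k-1}$. Suppose an estimator has relative error at most $\eps$, with probability $3/4$, on every tensor of side $d+1$ and stable rank $r$. Then it must read at least $(r-1)d/(2400\,\eps^2)$ entries, even if it is told all their absolute values.

\emph{(iii)} For any envelope and $\delta\in(0,1)$, error $\delta F$ can be attained with probability $3/4$ from $O(kd\log k/\delta^2)$ entries, given unlimited computation.
\end{theorem}

Hence Theorem~\ref{thm:main} is optimal up to a constant when $\delta^{-2}\le d/\log^6d$. For $k\le3$, moreover,
$$
\min\{\delta^{-4},d^{k/2}/\delta\}\le(\delta^{-4})^{1/3}(d^{3/2}/\delta)^{2/3}=d/\delta^2,
$$
so that \eqref{eq:star} is optimal at every accuracy.

For $k\ge4$ we use polynomial degree as a proxy for computation \citep[see][]{SW22}. Fix the internal randomness of $f$. On sign tensors, each entry of $f$ is then a unique multilinear polynomial in the entries of $A$. Let $f^{\le D}$ be obtained by deleting the monomials of degree above $D$. We say that $f$ has degree at most $D$ if $f=f^{\le D}$. \citet{MVW24} proved low-degree query lower bounds for planted clique under nonadaptive designs. The next theorem allows adaptive ones.

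\begin{theorem}\label{thm:low}
Let $k\ge4$, $D\ge1$, $L=\lceil k\log d\rceil$ and $d^{-(k-1)/2}\le\delta\le1/(8L)$. Suppose that $f$ reads at most $N$ entries, that $\EE_0\|f-A\|^2\le\delta^2d^k$, and that
$$
\EE_\lambda\|f^{\le D}-A\|\le\delta d^{k/2}\qquad\text{for all }|\lambda|\le8L\delta.
$$
Then
$$
N\ge\min\left\{\frac{1}{2^{24}L^6D^k\delta^4},\ \frac{d^{k/2}}{4\delta}\right\}.
$$
\end{theorem}

Hardness of detecting $x$ would not by itself give this bound. An estimator can be accurate in spectral norm without revealing whether a signal is present, as $f=A$ shows. The proof instead varies $\lambda$, and shows that the output cannot follow it.

On the same family, the bound is attained by estimators of low degree.

\begin{theorem}\label{thm:att}
For $k,L,\delta$ as in Theorem~\ref{thm:low}, there is a nonadaptive estimator $f$ of degree $O_k(\log^3d)$ that reads $\tilde O_k(N_\star(\delta))$ entries and satisfies $\EE_\lambda\|f-A\|^2\le\delta^2d^k$ for all $|\lambda|\le8L\delta$.
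\end{theorem}

For $k\ge4$, and up to logarithms, there are therefore four regimes.
\begin{center}
\begin{tabular}{llll}
\hline
Accuracy & Entries & Attained by & Lower bound holds for\\
\hline
$d^{-1/2}\le\delta$ & $d/\delta^2$ & Algorithm~\ref{alg} & all estimators\\
$d^{-k/6}\le\delta\le d^{-1/2}$ & $1/\delta^4$ & Algorithm~\ref{alg} & low-degree estimators\\
$d^{1-k/2}\le\delta\le d^{-k/6}$ & $d^{k/2}/\delta$ & sparsification & low-degree estimators\\
$d^{(1-k)/2}\le\delta\le d^{1-k/2}$ & $d/\delta^2$ & sparsification & all estimators\\
\hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

We use Theorem~\ref{thm:step} and two sampling lemmas. The first is a standard ridge sampling bound \citep[cf.][]{CMM17}. The second is the bound of \citet{XY17} with fewer logarithms. Both are proved in the Appendix.

\begin{lemma}\label{lem:ridge}
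Let $Y$ have rows $Y_a$, and let $p$ be a probability distribution with $\|Y_a\|^2\le2p(a)$. Let $\tilde Y$ have $m$ independent rows $Y_a/\sqrt{m\,p(a)}$ with $a\sim p$. For $\eta,\tau\in(0,1)$, with probability at least $1-24\tau^{-2}\exp(-3m\eta^2\tau^2/16)$,
$$
(1-\eta)(Y^\top Y+\tau^2I)\preceq\tilde Y^\top\tilde Y+\tau^2I\preceq(1+\eta)(Y^\top Y+\tau^2I).
$$
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $G$ have $V$ entries and all dimensions at most $\bar d$, and let $\rho\ge G^2$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$
\|\Sp(G,\rho,n)-G\|\le C\left(\sqrt{\frac{\bar d}n}+\big(\log^2\bar d+\sqrt t\big)\frac{\sqrt V}n\right),
$$
where $C$ depends only on the order of $G$.
\end{lemma}

By scaling, assume $F=1$. Put $\eta=1/(8k)$ and $\gamma=\eta\tau=\delta/(16k^{3/2})$.

\paragraph{A good event.}
Consider step $j<k$, and condition each draw on all earlier draws.

The probability of drawing the pair $(s,i)$ is
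$$
p(s,i)=\frac{\pi(\alpha_s^{j-1},i)}{m_{j-1}\,\pi(\alpha_s^{j-1})}.
$$
This bounds the squared norm of row $(s,i)$ of $M_j$. By \eqref{eq:B}, the rows of $B_j$ are exactly the drawn rows of $M_j$, divided by $\sqrt{m\,p(s,i)}$. Lemma~\ref{lem:ridge} therefore gives \eqref{eq:row} for $M=M_j$ and $B=B_j$.

Next, column $y$ of $H=\binom{M_j}{B_j}$ has squared norm at most $2q(y)$. Let $S$ have columns $e_{y_t}/\sqrt{m\,q(y_t)}$, where the $e_y$ are the standard basis vectors. Then $G_j=M_jS$ and $W_j=B_jS$, and Lemma~\ref{lem:ridge} with $Y=H^\top$ gives \eqref{eq:col}. For $C_1$ large, each of these two applications fails with probability at most $\beta/(4k)$.

Now let $j\le k$. The third order tensor $G_j$ has at most $dm^2$ entries and dimensions at most $d+m$, and $G_j^2\le\rho_j$. Since $\log(d+m)=O(\Lambda)$, Lemma~\ref{lem:sparse} gives, except with probability $\beta/(4k)$,
\begin{equation}\label{eq:core}
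\|\hat G_j-G_j\|\le C\left(\sqrt{\frac{d+m}n}+\frac{\Lambda^2m\sqrt d}n\right)\le\gamma.
\end{equation}
The last inequality holds for $C_2$ large, because $m/\gamma^2\le m^2$ and $2\Lambda^2m\sqrt d/\gamma\le d/\gamma^2+\Lambda^4m^2$.

Finally, the entries of $\rho_j$ sum to at most $2$, by the definition of $q$. The expected number of entries read from $G_j$ is thus at most $3n$. By Chernoff's bound, the actual number exceeds $6n$ with probability at most $e^{-n}\le\beta/(4k)$.

With probability at least $1-\beta$, none of these failures occurs. At most $k(6n+m^2)\le N$ entries are then read. We work on this event.

\paragraph{Upper bound of $\|\hat A-A\|$.}
Fix any unit vectors $u_1,\ldots,u_k$, and put $v_j=u_{j+1}\otimes\cdots\otimes u_k$. Starting from the scalar $w_0=1$, define for $1\le j<k$
$$
z_j=w_{j-1}\otimes u_j,\qquad w_j=U_j^\top\hat G_j^\top z_j,\qquad r_j=M_j^\top z_j-B_j^\top w_j,
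$$
where the cores are viewed as matrices with rows $(s,i)$. Since $z_j$ is a tensor product, \eqref{eq:core} implies $\|(\hat G_j-G_j)^\top z_j\|\le\eta\tau\|z_j\|$. Theorem~\ref{thm:step} and the bound $(1+4\eta)^2\le e^{1/k}$ yield
\begin{equation}\label{eq:energy}
\|r_j\|^2+\tau^2\|w_j\|^2\le e^{1/k}\tau^2\|w_{j-1}\|^2.
\end{equation}
By induction on $j$, it follows that
\begin{equation}\label{eq:total}
\sum_{j=1}^{k-1}\|r_j\|^2+\tau^2\|w_{k-1}\|^2\le e\tau^2.
\end{equation}

Put $a_j=w_j^\top B_jv_j$. Then $a_0=\langle A,v_0\rangle$. Since $M_j$ is a reshaping of $B_{j-1}$, we have $a_{j-1}=z_j^\top M_jv_j$, and hence $a_{j-1}-a_j=\langle r_j,v_j\rangle$. At the last step,
$$
a_{k-1}-\langle\hat A,v_0\rangle=\langle G_k-\hat G_k,\,w_{k-1}\otimes u_k\otimes1\rangle,
$$
which is at most $\tau\|w_{k-1}\|$ in absolute value by \eqref{eq:core}. Summing these differences, and applying the Cauchy--Schwarz inequality with \eqref{eq:total}, we obtain
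$$
|\langle A-\hat A,v_0\rangle|\le\sum_{j=1}^{k-1}\|r_j\|+\tau\|w_{k-1}\|\le\sqrt{ek}\,\tau\le\delta.
$$
The good event does not depend on $u_1,\ldots,u_k$, so the theorem follows.\qed

\paragraph{Cost of the implementation.}
Drawing the prefixes and suffixes of one step takes $O(m)$ calls. Computing all the $q(y_t)$ and the table of sums $\sum_i\rho_j(s,i,t)$ takes $O(m^2)$ calls. After this, a position can be drawn with probability proportional to $\mu=n\rho_j+n/V$ using one call.

To run $\Sp$ without visiting every position, make a Poisson number of such draws, with mean $T\sum\mu$. Positions are then hit independently, each with probability $1-e^{-T\mu}\ge(1-e^{-T})P$. Retain a position that was hit with probability $\min\{1,P/(1-e^{-T\mu})\}$. The result is within total variation distance $3ne^{-T}$ of exact sampling, so $T=O(\Lambda)$ suffices. Computing $U_j$ takes $O(m^3)$ operations.

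\subsection{Proof of Theorem~\ref{thm:step}}

Fix $z$, and define
\begin{align*}
Q(w)&=\|M^\top z-B^\top w\|^2+\tau^2\|w\|^2+\tau^2\|z\|^2,\\
\tilde Q(w)&=\|G^\top z-W^\top w\|^2+\tau^2\|w\|^2+\tau^2\|z\|^2.
\end{align*}
Evaluating \eqref{eq:col} at $(z,-w)$ gives $(1-\eta)Q\le\tilde Q\le(1+\eta)Q$. Write the vector in the theorem as $\bar w+h$, where
$$
\bar w=(WW^\top+\tau^2I)^{-1}WG^\top z,\qquad h=(WW^\top+\tau^2I)^{-1}We.
$$

\paragraph{Contribution of $\bar w$.}
The formula for the minimum of a ridge regression, together with \eqref{eq:row}, gives
$$
\min_wQ(w)=\tau^2z^\top M(B^\top B+\tau^2I)^{-1}M^\top z+\tau^2\|z\|^2\le\frac{2-\eta}{1-\eta}\,\tau^2\|z\|^2.
$$
Here we used $M(M^\top M+\tau^2I)^{-1}M^\top\preceq I$. Since $\bar w$ minimizes $\tilde Q$, we have $Q(\bar w)\le\frac{1+\eta}{1-\eta}\min Q$. Subtracting $\tau^2\|z\|^2$ leaves
$$
\|M^\top z-B^\top\bar w\|^2+\tau^2\|\bar w\|^2\le\frac{1+3\eta}{(1-\eta)^2}\,\tau^2\|z\|^2.
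$$

\paragraph{Contribution of $h$.}
Evaluating \eqref{eq:col} at $(0,h)$ gives
$$
(1-\eta)\big(\|B^\top h\|^2+\tau^2\|h\|^2\big)\le h^\top(WW^\top+\tau^2I)h=e^\top W^\top(WW^\top+\tau^2I)^{-1}We\le\|e\|^2.
$$

By the triangle inequality, the vector $(M^\top z-B^\top w,\ \tau w)$ with $w=\bar w+h$ has norm at most
$$
\frac{1+3\eta/2+\eta}{1-\eta}\,\tau\|z\|\le(1+4\eta)\tau\|z\|,
$$
where the last step uses $\eta\le1/8$.\qed

\subsection{Proof of Theorem~\ref{thm:info}}

Let $\mathcal N$ be the set of tensor products of $k$ vectors from a $1/(2k)$-net of the unit sphere. We can take $|\mathcal N|\le(1+4k)^{kd}$, and every tensor $T$ satisfies $\|T\|\le2\max_{v\in\mathcal N}|\langle T,v\rangle|$.

\paragraph{Part (i).}
Put $\lambda=8\delta$. Let $v(i)$ and $\hat v(i)$ be the averages of $A$ and of $f$ over the slice $i_1=i$, after multiplying that slice entrywise by $x_2\otimes\cdots\otimes x_k$. Then
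$$
\|\hat v-v\|\le d^{-(k-1)/2}\|f-A\|,\qquad\EE\|v-\lambda x_1\|^2\le d^{2-k}\le\delta^2d.
$$
Estimate $x_1(i)$ by the sign of $\hat v(i)$. Each mistake contributes at least $\lambda^2$ to $\|\hat v-\lambda x_1\|^2$. Under either hypothesis, the expected fraction of mistakes is therefore at most $1/3+4\delta^2/\lambda^2<2/5$.

Let $N_i$ be the number of entries read in slice $i$. By the chain rule, flipping $x_1(i)$ changes the law of the transcript by a Kullback--Leibler divergence of
$$
\EE(N_i\mid x_1,\ldots,x_k)\,\lambda\log\frac{1+\lambda}{1-\lambda}\le3\lambda^2\,\EE(N_i\mid x_1,\ldots,x_k).
$$
By Pinsker's and Jensen's inequalities, the expected fraction of mistakes is at least $\frac12\big(1-\sqrt{3\lambda^2N/(2d)}\big)$. Comparing the two bounds gives $96\delta^2N/d\ge1/25$.

\paragraph{Part (ii).}
Put $\delta=\eps/\sqrt{r-1}$ and $b=d^{k/2}/\sqrt{r-1}$, and draw $A$ from $\PP_{8\delta}$. Hoeffding's inequality over $\mathcal N$ gives $\|A\|\le8\delta d^{k/2}+C_k\sqrt d$ with probability at least $11/12$. This bound is at most $(8+C_k)\eps b\le b$ when $c_k$ is small.

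Pad $A$ with zeros to side $d+1$, and place $b$ at position $(d+1,\ldots,d+1)$. On the event above, the new tensor has spectral norm $\max\{\|A\|,b\}=b$ and stable rank $r$. Relative error $\eps$ for it gives error $\eps b=\delta d^{k/2}$ for $A$. Part (i) now applies.

\paragraph{Part (iii).}
Take $F=1$. For $\bi\sim\pi$ and $v\in\mathcal N$, the variable $A(\bi)v(\bi)/\pi(\bi)$ has mean $\langle A,v\rangle$ and second moment at most one. Draw $J$ blocks of $\lceil64/\delta^2\rceil$ independent indices. By Chebyshev's and Hoeffding's inequalities, the median of the block means is within $\delta/4$ of $\langle A,v\rangle$, except with probability $e^{-J/8}$.

With $J=O(kd\log k)$, this holds for all $v\in\mathcal N$ with probability $3/4$. Return any tensor whose inner products with the elements of $\mathcal N$ are within $\delta/4$ of the medians. Its error is at most $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:low}}

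We follow the polynomial method of \citet{NS94}, with the signal strength as the variable. We may assume that $N\le d^k$ and that $f$ reads exactly $N$ distinct positions $\bi_1,\ldots,\bi_N$. Put $\xi_t=A(\bi_t)$.

Identify an index $\bi$ with the set $\{(1,i_1),\ldots,(k,i_k)\}$. For $S\subseteq[N]$, let $\partial S$ be the symmetric difference of the sets $\bi_t$, $t\in S$. Define
$$
\Phi_\ell(\bi)=\sum_{|S|=\ell,\ \partial S=\bi}\ \prod_{t\in S}\xi_t.
$$

\begin{lemma}\label{lem:adapt}
For $k\ge4$, every adaptive rule and every $\ell\ge1$,
$$
\EE_0\sum_\bi\Phi_\ell(\bi)^2\le d^{k/2}\big(2^8L^2\ell^kN\big)^{\ell/2}.
$$
\end{lemma}

\paragraph{Expansion in $\lambda$.}
Given $x$, the likelihood ratio of the transcript with respect to $\PP_0$ is $\prod_t(1+\lambda x(\bi_t)\xi_t)$. For a fixed transcript, the average of $x(\bi)\prod_{t\in S}x(\bi_t)$ over $x$ is one if $\partial S=\bi$, and zero otherwise. Therefore
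$$
d^{-k}\,\EE_\lambda\langle f,x\rangle=\sum_{\ell\ge1}g_\ell\lambda^\ell,\qquad g_\ell=d^{-k}\,\EE_0\sum_\bi f(\bi)\Phi_\ell(\bi).
$$
A monomial of degree $\ell$ in $f$ contributes only to the coefficient of $\lambda^\ell$. Replacing $f$ by $f^{\le D}$ thus truncates this sum at $\ell=D$. Since $\EE_\lambda\langle A,x\rangle=\lambda d^k$, and $x$ is a rank one tensor of norm $d^{k/2}$, the hypothesis on $f^{\le D}$ gives
\begin{equation}\label{eq:track}
\Big|\lambda-\sum_{\ell\le D}g_\ell\lambda^\ell\Big|\le\delta\qquad\text{for }|\lambda|\le\lambda_\star:=8L\delta.
\end{equation}

\paragraph{Upper bound of $|g_\ell|$.}
We have $\max_\bi|f(\bi)|\le1+\|f-A\|$ and $\delta d^{k/2}\ge1$. Hence $\EE_0\max_\bi f(\bi)^2\le4\delta^2d^k$. Since $\Phi_1$ consists of $N$ signs and is zero elsewhere,
\begin{equation}\label{eq:g1}
|g_1|\le2\delta Nd^{-k/2}.
\end{equation}
Also $\EE_0\|f\|_{\rm F}^2\le4\delta^2d^{2k}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:adapt} then give, for $\ell\le D$,
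$$
|g_\ell|\le2\delta d^{k/4}\big(2^8L^2D^kN\big)^{\ell/4}.
$$

\paragraph{Completing the proof.}
Suppose that $N\le2^{-24}L^{-6}D^{-k}\delta^{-4}$, as otherwise there is nothing to prove. Then $|g_\ell|\lambda_\star^\ell\le2\delta d^{k/4}2^{-\ell}$ for $\ell\le D$. The terms with $L<\ell\le D$ contribute at most $2\delta d^{k/4}2^{-L}\le2\delta$ to \eqref{eq:track}. So the polynomial
$$
\psi(\lambda)=\lambda-\sum_{\ell\le\min\{L,D\}}g_\ell\lambda^\ell
$$
has degree at most $L$ and is bounded by $3\delta$ on $[-\lambda_\star,\lambda_\star]$. Bernstein's inequality for polynomials gives
$$
|1-g_1|=|\psi'(0)|\le3\delta L/\lambda_\star=3/8.
$$
Thus $g_1\ge1/2$, and \eqref{eq:g1} yields $N\ge d^{k/2}/(4\delta)$.\qed

\subsection{Proof of Theorem~\ref{thm:att}}

Use the uniform envelope, and measure errors in units of $F=d^{k/2}$. Take the parameters of Theorem~\ref{thm:main} for accuracy $\delta/4$ and $\beta=\exp(-K\log^4d)$. Here $K$ is a large constant chosen last, so that $\Lambda\le2K\log^4d$. Constants $C$ depend on $k$ but not on $K$.

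All positions are drawn independently of $A$. If a call of $\Sp$ draws more than six times its budget, we return zero, which does not increase the degree.

The estimator $\Sp(A/F,\pi,n')$ has degree one. With $n'=C(d/\delta^2+\Lambda d^{k/2}/\delta)$, Lemma~\ref{lem:sparse} bounds its error by $\delta/2$ with probability at least $1-2\beta$. The error never exceeds $d^k$, so the mean squared error is at most $\delta^2$. It remains to attain $\tilde O(d/\delta^2+\delta^{-4})$ entries.

\paragraph{A shorter sweep.}
Let $a\le k-1$ be the largest integer with $d^a\le\delta^{-2}$, and put $b=\max\{a+1,k-a\}$. We modify Algorithm~\ref{alg} at its two ends.

For $j\le a$, keep all $d^j$ prefixes, read nothing, and use the identity as the $j$th factor. Then $B_j=M_j$, $w_j=z_j$ and $r_j=0$, so \eqref{eq:energy} holds.

Stop at step $b$, and there sparsify $M_b$, viewed as an $m_{b-1}\times d\times d^{k-b}$ tensor with uniform $\rho$. Since $d^a$ and $d^{k-b}$ are at most $m$, the bound \eqref{eq:core} holds for every sparsified core. The proof of Theorem~\ref{thm:main}, with last test tensor $w_{b-1}\otimes u_b\otimes v_b$, gives the same count and error $\delta/4$ with probability $1-\beta$.

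Matrices $W_j$ now occur only for $a<j<b$. For these $j$, both $d^j$ and $d^{k-j}$ exceed $\delta^{-2}$.

\paragraph{Upper bound of $\|W_j\|$.}
Here $W_j(s,t)=A(\alpha^j_s,y_t)/m$. Choose $\mu=C\Lambda\ge2m\delta^2$. The multiplicity of a given suffix is binomial with mean at most $\mu/2$. The same is true of a given prefix at step $a+1$. At a later step, if the previous multiplicities are at most $\mu$, the conditional mean is at most $\mu/d\le\mu/2$. By Chernoff's bound, all multiplicities are at most $\mu$, except with probability $2kd^ke^{-\mu/6}\le\beta$.

Given $x$ and the positions, restrict $A-\lambda x$ to the distinct sampled prefixes and suffixes. This matrix has independent, centered, bounded entries. By a net argument, its norm is at most $C\sqrt m$, except with probability $e^{-m}\le\beta$. Repeating each row and column at most $\mu$ times multiplies the norm by at most $\mu$. Hence, with probability at least $1-C\beta$,
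$$
\|W_j\|^2\le\big(|\lambda|+C\mu/\sqrt m\big)^2\le\sigma^2:=C\Lambda\tau^2\qquad\text{for all }a<j<b.
$$

\paragraph{Polynomial approximation of $U_j$.}
Let $T_h$ be the Chebyshev polynomial of degree $h$, and put
$$
R(t)=\frac{T_h(1-2t/\sigma^2)}{T_h(1+2\tau^2/\sigma^2)},\qquad p(t)=\frac{1-R(t)}{t+\tau^2}.
$$
Since $R(-\tau^2)=1$, the function $p$ is a polynomial. Replace each $U_j$ by $W_j^\top p(W_jW_j^\top)$. The estimator then has degree $O(kh)$. On the event above, each $U_j$ changes by at most $\zeta/\tau$ in operator norm, where
$$
\zeta=\max_{[0,\sigma^2]}|R|\le2(1+2\tau/\sigma)^{-h}.
$$

Since $n\ge m^2$, all sampling probabilities are at least $1/d$, so $\|\hat G_j\|_{\rm F}\le d$. Also $\|U_j\|\le1/\tau$. The output therefore changes by at most $k\zeta(2d/\tau)^k$ in Frobenius norm. This is at most $\delta/4$ for $h=\lceil C\sqrt\Lambda\log d\rceil$, which is $O_k(\log^3d)$ once $K$ is fixed.

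On the exceptional event we still have $\|W_j\|\le\|W_j\|_{\rm F}=1$. Since $|p|\le d^{Ch}$ on $[0,1]$, the error there is at most $d^{Ch}$, after enlarging $C$. The mean squared error is thus at most
$$
\delta^2/4+C\exp\big(-K\log^4d+C\sqrt K\log^4d\big).
$$
This is at most $\delta^2$ for $K$ large, because $\delta^2\ge d^{1-k}$.\qed

\appendix
\section{Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:ridge}}

We use Theorem 7.7.1 of \citet{Tr15}, which reads as follows. Let $X_1,\ldots,X_m$ be independent centered symmetric matrices with $\lambda_{\max}(X_t)\le b$. Let $\sum_t\EE X_t^2\preceq\Gamma$ and $v=\|\Gamma\|$. Then, for $\eta\ge\sqrt v+b/3$,
$$
\PP\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge\eta\Big)\le\frac{4\operatorname{tr}\Gamma}{v}\exp\Big(-\frac{\eta^2/2}{v+b\eta/3}\Big).
$$

Put $R=2/\tau^2$. We may assume $m\ge4R/\eta^2$, since otherwise the claim is vacuous. Let $\zeta_1,\ldots,\zeta_m$ be the vectors $(Y^\top Y+\tau^2I)^{-1/2}Y_a^\top/\sqrt{p(a)}$ for the sampled rows. Then $\|\zeta_t\|^2\le R$, and $\Sigma=\EE\zeta_t\zeta_t^\top$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le R$. With $X_t=(\zeta_t\zeta_t^\top-\Sigma)/m$, the conclusion of the lemma is equivalent to $\|\sum_tX_t\|\le\eta$.

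We have $\|X_t\|\le R/m$ and $\sum_t\EE X_t^2\preceq(R/m)\Sigma$. Obtain $\Gamma$ from $(R/m)\Sigma$ by raising one largest eigenvalue to $R/m$. Then $v=b=R/m$ and $\operatorname{tr}\Gamma/v\le R+1$. Applying the inequality to $X_t$ and to $-X_t$ bounds the failure probability by $8(R+1)\exp(-3m\eta^2/(8R))$. This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

We use Corollary 1.6 of \citet{Bo24}. Let $X$ be a cubic tensor of order $\kappa$ and side $\bar d$, with independent centered entries bounded by $b$. Suppose that the variances along every fiber sum to at most $\sigma^2$. Then, for absolute constants $C,c>0$,
$$
\EE\|X\|\le4\kappa^{3/2}\sigma+C\kappa^3b\log^2\bar d,\qquad
\PP\big(\|X\|\ge\EE\|X\|+s\big)\le Ce^{-cs^2/b^2}.
$$

Take $X=\Sp(G,\rho,n)-G$, padded with zeros. Entries with $P(\bi)=1$ vanish. For the others,
$$
\EE X(\bi)^2\le\frac{\rho(\bi)}{P(\bi)}\le\frac1n,\qquad
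|X(\bi)|\le\frac{\sqrt{\rho(\bi)}}{n(\rho(\bi)+1/V)}\le\frac{\sqrt V}{2n}.
$$
The lemma follows with $\sigma^2=\bar d/n$ and $b=\sqrt V/(2n)$.\qed

\subsection{Proof of Lemma~\ref{lem:adapt}}

We may fix the internal randomness. We first count the terms of $\Phi_\ell$, and then show that adaptivity cannot prevent them from cancelling. The second step is in the spirit of Fourier growth bounds for decision trees \citep{Tal20}. It uses the Gaussian mixture argument of \citet{PKL04}.

\paragraph{Number of terms.}
Let $\Omega$ be any set of $N$ indices. We claim that the number of its $\ell$-element subsets whose symmetric difference is a single index is at most
\begin{equation}\label{eq:count}
d^{k/2}(\ell^{k-2}N)^{\ell/2}.
\end{equation}
There are none unless $\ell$ is odd. Order such a subset. In each mode, its $\ell$ members split into one singleton and $(\ell-1)/2$ pairs that agree in that mode. There are $(\ell!!)^k$ choices of these splittings.

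Fix the splittings, and introduce a variable in $[d]$ for each pair and each singleton. The number of compatible ordered tuples is the sum, over these variables, of a product of $\ell$ copies of the indicator of $\Omega$. Insert an all-ones vector as a further factor for each of the $k$ singleton variables. Every variable now appears in exactly two factors.

By the Cauchy--Schwarz inequality, contracting two factors over all their common variables gives a tensor whose Frobenius norm is at most the product of their Frobenius norms. Repeating this bounds the sum by $N^{\ell/2}d^{k/2}$, a special case of the inequality of \citet{Fi92}.

Finally, $(\ell!!)^2\le\ell\cdot\ell!$ and $\ell!!\le\ell^{(\ell-1)/2}$. Hence $(\ell!!)^k/\ell!\le\ell^{(k-2)\ell/2}$ for $k\ge4$, which proves \eqref{eq:count}.

\paragraph{Cancellation.}
For $0\le h\le\ell$, $0\le t\le N$ and $T\subseteq[k]\times[d]$, put
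$$
\Phi_{h,t}(T)=\sum_{S\subseteq[t],\ |S|=h,\ \partial S=T}\ \prod_{s\in S}\xi_s,
$$
and let $\nu_{h,t}(T)$ be the number of terms in this sum. Splitting by the largest element of $S$ gives, for $h\ge1$,
$$
\Phi_{h,t}(T)=\sum_{s\le t}\xi_s\,\Phi_{h-1,s-1}(T\triangle\bi_s),\qquad
\nu_{h,t}(T)=\sum_{s\le t}\nu_{h-1,s-1}(T\triangle\bi_s).
$$
Under $\PP_0$ the $\xi_s$ are independent uniform signs, and the coefficient of $\xi_s$ depends only on $\xi_1,\ldots,\xi_{s-1}$. Let $Q_{h,t}(T)$ be the sum of the squares of these coefficients. Suppressing indices, we have $\EE_0\exp(\theta\Phi-\theta^2Q/2)\le1$ for every real $\theta$. Averaging over a standard Gaussian $\theta$ gives
$$
\EE_0Z_{h,t}(T)\le1,\qquad\text{where}\quad Z=(1+Q)^{-1/2}\exp\Big(\frac{\Phi^2}{2(1+Q)}\Big).
$$

Only sets $T$ that are symmetric differences of $h$ indices can have $\Phi_{h,t}(T)\ne0$, and there are at most $d^{k\ell}$ of them. Let $Z_\star$ be the sum of $Z_{h,t}(T)$ over these sets and over $1\le h\le\ell$ and $1\le t\le N$. Then $\EE_0Z_\star\le\ell Nd^{k\ell}$. Put
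$$
K=4\log\big(e^\ell+2N^\ell Z_\star\big).
$$
Each $Q$ is an integer with $\sqrt{1+Q}\le2N^\ell$, and $Q=0$ forces $\Phi=0$. Therefore $\Phi_{h,t}(T)^2\le K\,Q_{h,t}(T)$ for all $h\ge1$, $t$ and $T$. Since $\Phi_{0,t}=\nu_{0,t}\in\{0,1\}$, induction on $h$ with the two recursions gives
$$
\Phi_{h,t}(T)^2\le K^h\,\nu_{h,t}(T).
$$

Take $h=\ell$ and $t=N$, and sum over $T=\bi$. The bound \eqref{eq:count} holds for every realized set of positions, so
$$
\sum_\bi\Phi_\ell(\bi)^2\le K^\ell d^{k/2}(\ell^{k-2}N)^{\ell/2}.
$$
The function $(\log u)^\ell$ is concave for $u\ge e^\ell$. Jensen's inequality and $N\le d^k$ give
$$
\EE_0K^\ell\le\big(4\log(e^\ell+2\ell d^{3k\ell})\big)^\ell\le(16\ell L)^\ell.
$$
Combining the last two displays proves the lemma.\qed

\end{document}
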